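\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{Bounded Error in Greedy Average Point Pursuit:\\
A Short Proof and the Exact Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
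\maketitle

\begin{abstract}
This paper concerns the greedy algorithm that tracks inputs from a time-varying polytope using actions from a possibly non-convex set whose convex hull is that polytope. The main theorem of Bernstein and Bouman states that the accumulated error stays in a bounded invariant set, with or without a delay in information. Their proof relies on the invariant regions of Adler et al.\ and Tresser. We replace that construction by one explicit potential function, whose monotonicity follows from two applications of Pythagoras' theorem. We also show that the theorem is false as printed, because its hypothesis on Voronoi cells omits boundary points. The amended hypothesis used here is necessary as well as sufficient, so the new proof covers every case in which the original assertion is true.
\end{abstract}

\paragraph{Keywords:} Error diffusion, convex dynamics, invariant sets, Lyapunov functions

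\section{Introduction}

Let $\bS$ be a non-empty, possibly infinite, collection of non-empty compact subsets of $\R^d$. Bernstein and Bouman \cite{BB} study the following game. In round $n=0,1,\ldots$, an oracle names a feasible set $\cS_n\in\bS$, an opponent names an input $x_n$, and a decision maker answers with an action $y_n\in\cS_n$. The \emph{accumulated error} is
\[
e_0=0,\qquad e_{n+1}=e_n+x_n-y_n .
\]
The decision maker is \emph{greedy}: $y_n$ is a point of $\cS_n$ closest to $e_n+x_n$ in the Euclidean norm, with ties broken arbitrarily.

Write $\ch$ for the convex hull. In the \emph{undelayed problem} the opponent must take $x_n\in\ch\cS_n$. In the \emph{delayed problem} the requirement is $x_n\in\ch\cS_{n-1}$, for some initial set $\cS_{-1}\in\bS$. The question in both is whether $e_n$ stays bounded, in which case the average action follows the average input to within $O(1/n)$.

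\subsection{Related Work}

When $\bS$ consists of the vertex set of one polytope, boundedness is a theorem of Adler, Kitchens, Martens, Pugh, Shub and Tresser \cite{AKMPST}. They remove caps and strips from a sphere, one dimension after another. They then show that the tangent half-spaces at the remaining points cut out a body whose large dilates are invariant. Tresser \cite{Tresser} extended the theorem to families of polytopes with finitely many face normals. Nowicki and Tresser \cite{NT} described minimal invariant sets by iterating a set operator. Bernstein and Bouman \cite{BB} introduced general feasible sets and the delay. Their boundedness proof takes the invariant regions of \cite{AKMPST,Tresser} as given.

A parallel line of work treats processes in which each step follows one direction from a finite list. Its classical result is the perceptron cycling theorem \cite{BL}. Amaldi and Hauser \cite{AH} obtained quantitative versions using intersections of Euclidean cylinders (see the account in \cite[Section~2]{Harks}). Czerwi\'nski et al.\ \cite{CDE} bounded greedy vector balancing using a convex body built recursively over the subspaces spanned by the directions. Harks \cite{Harks} built invariant polytopes by polarity and face cuts whose depths depend on dimension.

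These constructions are the closest relatives of ours. The sublevel sets of our potential are intersections of cylinders, as in \cite{AH}. The spanned subspaces, the separation constant $\delta$ and the factor $2/\delta$ per dimension all occur in \cite{CDE}. The idea of using one scale for each dimension is already in \cite{AKMPST}. No result of these papers is used below.

\subsection{Contributions}

\begin{itemize}
\item We prove boundedness from the closed formula \eqref{eq:phi}. The argument (Lemma~\ref{lem:key}) compares a maximizing subspace with two competitors. It needs no induction on dimension, no construction on the sphere and no passage to large radii.
\item The same lemma handles vertices, other boundary points and interior points together. It applies to both problems and gives explicit bounds.
\item We give counterexamples to the statement printed in \cite{BB} and determine exactly when its conclusion holds.
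\end{itemize}
The proof of the main theorem is complete at the end of Section~\ref{sec:delayed}. Sections~\ref{sec:nec} and~\ref{sec:ex} concern the scope of the hypothesis.

\subsection{Main Results}

For $c\in\cS$, the \emph{Voronoi cell} and the \emph{tangent cone} at $c$ are
\begin{align*}
V_\cS(c)&:=\{z\in\R^d:\ \|z-c\|\le\|z-s\|\text{ for all }s\in\cS\},\\
T_\cS(c)&:=\{\lambda(x-c):\ \lambda\ge0,\ x\in\ch\cS\}.
\end{align*}
Theorems 1 and 2 of \cite{BB} are stated under the following hypotheses.

\begin{assumption}\label{asm}
The hulls $\ch\cS$, $\cS\in\bS$, are polytopes, and:
\begin{enumerate}
\item[(i)] their diameters are at most a constant $\Delta>0$;
\item[(ii)] each is an intersection of half-spaces whose outward normals belong to one finite set $\cN$;\footnote{For full-dimensional polytopes this says that finitely many facet normals occur. For other polytopes one may take facet normals within the affine hull. These span its direction space, so finitely many such spaces occur, and one adds to $\cN$ a basis of each orthogonal complement, with both signs.}
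\item[(iii)] the bounded Voronoi cells, which are those of the points of $\cS$ interior to $\ch\cS$, have diameters bounded uniformly over $\bS$.
\end{enumerate}
\end{assumption}

These hypotheses do not suffice (Section~\ref{sec:counter}). The proof in \cite{BB} applies the vertex theorem of \cite{Tresser} to all the points of $\cS$ on the boundary of $\ch\cS$, and those need not be vertices. To amend (iii), we impose it at every point of $\cS$, but only in the directions that lead into the hull. Put
\[
\kappa(\cS):=\sup\{\ip{z-c}{u}:\ c\in\cS,\ z\in V_\cS(c),\ u\in T_\cS(c),\ \|u\|\le1\},
\]
and consider the condition
\begin{enumerate}
\item[(iii$^*$)] $\kappa:=\sup_{\cS\in\bS}\kappa(\cS)$ is finite.
\end{enumerate}
At an interior point $T_\cS(c)=\R^d$, so there (iii$^*$) is the same as (iii). At vertices it follows from (i) and (ii), as shown in Section~\ref{sec:cases}.

In the next two statements, $\delta\in(0,1]$ is a constant that depends only on $\cN$. The operators $\fg$ and $\fp$ send a set of states to the set of their possible successors. They are defined in \eqref{eq:delta}, \eqref{eq:g} and \eqref{eq:p}, respectively.

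\begin{theorem}[Undelayed problem]\label{thm:G}
Assume (ii) and (iii$^*$). There is a bounded invariant set $Q$ that contains $e_n$ for every play and every $n\ge0$. The minimal such set is the least solution of $\fg(Q)=Q$ containing $0$. It equals $\bigcup_{n\ge0}\fg^n(\{0\})$ and lies in the ball of radius $(2/\delta)^d\kappa$ about $0$.
\end{theorem}

\begin{theorem}[Delayed problem]\label{thm:F}
Assume (i), (ii) and (iii$^*$), and let $s_0\in\bigcap_{\cS\in\bS}\cS$. There is a bounded invariant set $D$ that contains $x_n+e_n$ for every play and every $n\ge0$. The minimal such set is the least solution of $\fp(D)=D$ containing $s_0$. It equals $\bigcup_{n\ge0}\fp^n(\{s_0\})$ and lies in the ball of radius $(2/\delta)^d(\kappa+\Delta)$ about $s_0$.
\end{theorem}

\begin{theorem}[Necessity]\label{thm:nec}
Suppose that the hulls are polytopes. In either problem, and for every tie-breaking rule, the supremum of $\|e_n\|$ over all plays and all $n$ is at least $\kappa$. If $\kappa=\infty$, then some single play has unbounded error.
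\end{theorem}

In the delayed problem, (i) and the common point $s_0$ make the inputs bounded, so a bound on $x_n+e_n$ gives a bound on $e_n$. Hence, whenever a collection satisfies the hypotheses and the conclusion of either theorem of \cite{BB}, it satisfies (iii$^*$) and is covered by Theorem~\ref{thm:G} or~\ref{thm:F}.

\section{Preliminaries}\label{sec:prelim}

We write $\cone X$ for the set of non-negative combinations of elements of $X$, with $\cone\emptyset=\{0\}$. The only outside result needed for Theorems~\ref{thm:G} and~\ref{thm:F} is Minkowski's theorem: the solution set of finitely many homogeneous linear inequalities equals $\cone X$ for a finite set $X$ \cite{Ziegler}.

Under (ii), every tangent cone has the form $\{v:\ip{a}{v}\le0\text{ for all }a\in I\}$, where $I\subseteq\cN$ lists the constraints that are tight at the point. For each $I\subseteq\cN$, choose finitely many unit vectors that generate this cone, and let $U$ be the finite set of all the chosen vectors. Then
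\begin{equation}\label{eq:gen}
T_\cS(c)=\cone\bigl(U\cap T_\cS(c)\bigr)\qquad\text{for all }\cS\in\bS,\ c\in\cS .
\end{equation}
Let $\cW$ be the finite family of linear subspaces spanned by subsets of $U$, including $\{0\}$, and put
\begin{equation}\label{eq:delta}
\delta:=\min\{\dist(u,W):\ W\in\cW,\ u\in U\setminus W\}\in(0,1].
\end{equation}

The fixed-point statements rest on a standard observation, used in this setting in \cite{NT,BB}. Call a set $B$ \emph{invariant} under a set operator $\ff$ if $\ff(B)\subseteq B$.

\begin{lemma}\label{lem:fix}
Suppose that $\ff$ commutes with unions and that $A\subseteq\ff(A)$ for all $A$. Then the invariant sets are the solutions of $\ff(B)=B$, and the least one containing $A$ is the increasing union $\ff^\infty(A):=\bigcup_{n\ge0}\ff^n(A)$.
\end{lemma}

\begin{proof}
The first claim is immediate. The union is invariant because its image is $\bigcup_{n\ge1}\ff^n(A)$. Since $\ff$ preserves inclusions, an invariant set that contains $A$ contains every $\ff^n(A)$.
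\end{proof}

\section{Analysis: Undelayed Problem}\label{sec:undelayed}

One round replaces the error $e$ by
\begin{equation}\label{eq:Gstep}
e'=e+x-y,\qquad\text{where }\cS\in\bS,\quad x\in\ch\cS,\quad y\in\cS,\quad e+x\in V_\cS(y).
\end{equation}
The errors that can follow those in a set $A$ therefore form the set
\begin{equation}\label{eq:g}
\fg(A):=\bigcup_{\cS\in\bS}\ \bigcup_{y\in\cS}\Bigl(\bigl((A+\ch\cS)\cap V_\cS(y)\bigr)-y\Bigr).
\end{equation}
As in \cite{BB}, sets invariant under $\fg$ are called \emph{$G$-invariant}.

\subsection{The Fixed-Point Equation and the Minimal $G$-Invariant Set}\label{sec:Gfix}

Clearly $\fg$ commutes with unions. Given $e$ and $\cS$, let $c$ maximize $\ip{e}{\cdot}$ over $\cS$. For every $s\in\cS$ we have $\ip{e}{c-s}\ge0$, and so $\|e+c-s\|\ge\|e\|$. Thus $x=y=c$ is allowed in \eqref{eq:Gstep}, and it gives $e'=e$. Hence $A\subseteq\fg(A)$ for all $A$.

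By Lemma~\ref{lem:fix}, $Q:=\fg^\infty(\{0\})$ is the least solution of $\fg(Q)=Q$ containing $0$. By construction it consists exactly of the errors that occur in some play. It remains to bound it.

\subsection{Boundedness}

The squared norm of the error can grow through steps that are nearly orthogonal to the error. To discount such steps, we measure the distance to a subspace containing their directions, and add a reward for the dimension of that subspace. For $K>0$, define
\begin{equation}\label{eq:phi}
\Phi_K(w):=\max_{W\in\cW}\bigl(\dist(w,W)^2+b_{\dim W}\bigr),\qquad b_k:=K^2(2/\delta)^{2k}.
\end{equation}
This function is continuous and convex. Since $\{0\}\in\cW$, it satisfies
\begin{equation}\label{eq:sandwich}
\|w\|^2\le\Phi_K(w)\le\|w\|^2+b_d .
\end{equation}

\begin{lemma}[Monotonicity of the potential]\label{lem:key}
If $w\in\R^d$ and $v\in\cone\{u\in U:\ip{w}{u}\le K\}$, then $\Phi_K(w)\le\Phi_K(w-v)$.
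\end{lemma}

\begin{proof}
Let $W$ attain the maximum in \eqref{eq:phi} at $w$, and let $k=\dim W$. Write $w=p+q$ with $p\perp W$ and $q\in W$. Comparing $W$ with $\{0\}$ gives $\|w\|^2+K^2\le\|p\|^2+b_k$, that is,
\[
K^2+\|q\|^2\le b_k .
\]

Let $u\in U$ satisfy $\ip{w}{u}\le K$. We claim that $\ip{p}{u}\le0$. Otherwise $u\notin W$ and
\[
0<\ip{p}{u}=\ip{w}{u}-\ip{q}{u}\le K+\|q\|\le\sqrt{2b_k}.
\]
Now compare $W$ with $W+\R u\in\cW$. Passing to the larger subspace lowers the squared distance from $w$ by
\[
\frac{\ip{p}{u}^2}{\dist(u,W)^2}\le\frac{2b_k}{\delta^2},
\]
and raises the reward by $b_{k+1}-b_k=(4/\delta^2-1)b_k\ge3b_k/\delta^2$. This contradicts the choice of $W$ and proves the claim.

It follows that $\ip{p}{v}\le0$. If $v^\perp$ denotes the component of $v$ orthogonal to $W$, then
\[
\Phi_K(w-v)\ge\|p-v^\perp\|^2+b_k\ge\|p\|^2+b_k=\Phi_K(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
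Fix $K>\kappa$ and consider a step \eqref{eq:Gstep}. By \eqref{eq:gen}, $x-y$ is a non-negative combination of vectors $u\in U\cap T_\cS(y)$. Since $e+x\in V_\cS(y)$, each of them satisfies
\[
\ip{e'}{u}=\ip{(e+x)-y}{u}\le\kappa<K .
\]
Lemma~\ref{lem:key}, with $w=e'$ and $v=x-y$, gives $\Phi_K(e')\le\Phi_K(e)$. By \eqref{eq:sandwich}, every $e\in Q$ therefore satisfies $\|e\|^2\le\Phi_K(0)\le K^2(2/\delta)^{2d}$. Let $K$ decrease to $\kappa$. The other assertions were proved in Section~\ref{sec:Gfix}.
\end{proof}

\begin{remark}[Vertex sets]\label{rem:vertex}
Suppose that (i) and (ii) hold and that each $\cS$ is the vertex set of its hull. One can then take for $U$ the unit edge directions, with both signs. The vector $x-y$ is a non-negative combination of the directions $u$ of the edges leaving $y$. The point $e+x$ is at least as close to $y$ as to the other end of such an edge, so $\ip{e'}{u}\le\Delta/2$. Lemma~\ref{lem:key} thus yields the boundedness of the error proved in \cite{AKMPST,Tresser}, in the form $\|e_n\|\le\frac{\Delta}{2}(2/\delta)^d$, with $\delta$ computed from this $U$.
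\end{remark}

\begin{remark}[Closed and convex sets]\label{rem:closed}
The sublevel sets of $\Phi_K$ are compact, convex and invariant, and every bounded set lies in one of them. Intersections of invariant sets are invariant. So the least closed, and the least convex, solution of $\fg(Q)=Q$ containing $0$ both exist, and both obey the bound of Theorem~\ref{thm:G}.
\end{remark}

\section{Analysis: Delayed Problem}\label{sec:delayed}

Following \cite{AKMPST,BB}, take $z_n:=x_n+e_n$ as the state. Then $z_{n+1}=z_n+x_{n+1}-y_n$, and both $x_{n+1}$ and $y_n$ refer to the same set $\cS_n$. One round therefore replaces $z$ by
\begin{equation}\label{eq:Fstep}
z'=z+x-y,\qquad\text{where }\cS\in\bS,\quad x\in\ch\cS,\quad y\in\cS,\quad z\in V_\cS(y).
\end{equation}
The corresponding set operator, whose invariant sets are called \emph{$F$-invariant}, is
\begin{equation}\label{eq:p}
\fp(A):=\bigcup_{\cS\in\bS}\ \bigcup_{y\in\cS}\Bigl(\bigl(A\cap V_\cS(y)\bigr)-y+\ch\cS\Bigr).
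\end{equation}

\subsection{The Fixed-Point Equation and the Minimal $F$-Invariant Set}\label{sec:Ffix}

The operator $\fp$ commutes with unions, and the choice $x=y$ in \eqref{eq:Fstep} shows that $A\subseteq\fp(A)$. By Lemma~\ref{lem:fix}, $D:=\fp^\infty(\{s_0\})$ is the least solution of $\fp(D)=D$ containing $s_0$.

In every $\cS\in\bS$, the point closest to $s_0$ is $s_0$ itself. Hence $\fp(\{s_0\})=\bigcup_{\cS\in\bS}\ch\cS$, which is the set of possible initial states $z_0=x_0$. Thus $D$ consists exactly of the states that occur in some play.

\subsection{Boundedness}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Translate so that $s_0=0$. By (i), every input then has norm at most $\Delta$. Fix $K>\kappa+\Delta$ and consider a step \eqref{eq:Fstep}. Each $u\in U\cap T_\cS(y)$ satisfies
\[
\ip{z'}{u}=\ip{z-y}{u}+\ip{x}{u}\le\kappa+\Delta<K .
\]
By \eqref{eq:gen}, Lemma~\ref{lem:key} applies with $w=z'$ and $v=x-y$, and gives $\Phi_K(z')\le\Phi_K(z)$. Hence every $z\in D$ satisfies $\|z\|^2\le\Phi_K(0)\le K^2(2/\delta)^{2d}$. Let $K$ decrease to $\kappa+\Delta$. The other assertions were proved in Section~\ref{sec:Ffix}.
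\end{proof}

The errors obey the same bound, because $\|e_{n+1}\|=\|z_n-y_n\|\le\|z_n-s_0\|$. Remark~\ref{rem:closed} carries over to $F$-invariant sets.

\section{Analysis: Necessity of the Hypothesis}\label{sec:nec}

Expanding squares shows that
\begin{equation}\label{eq:vor}
z\in V_\cS(c)\iff 2\ip{z-c}{s-c}\le\|s-c\|^2\ \text{ for all }s\in\cS .
\end{equation}
Theorem~\ref{thm:nec} will follow from a lemma about a single feasible set. Its last step pushes the error along a ray inside one Voronoi cell, an idea used for interior points in \cite[Section~3.4]{BB}.

\begin{lemma}\label{lem:lower}
Let $P=\ch\cS$ be a polytope and let $A\subset\R^d$ be non-empty and compact. Suppose that for all $e\in A$ and $x\in P$, some point $y\in\cS$ closest to $e+x$ satisfies $e+x-y\in A$. Then $\max_{e\in A}\|e\|\ge\kappa(\cS)$.
\end{lemma}

\begin{proof}
Fix $c\in\cS$ and $z\in V_\cS(c)$. Translating $\cS$ does not affect the errors, so assume $c=0$. Let $t$ be the projection of $z$ onto the closed convex cone $T=T_\cS(0)\supseteq P$. Then $\nu:=z-t$ satisfies $\ip{\nu}{t}=0$ and $\ip{\nu}{v}\le0$ for all $v\in T$. In particular, $\ip{z}{u}\le\|t\|$ for all $u\in T$ with $\|u\|\le1$. It is therefore enough to show that $\max_{e\in A}\|e\|\ge\|t\|$.

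Let $H=\nu^\perp$, which is $\R^d$ if $\nu=0$. Let $A'$ be the compact set of maximizers of $\ip{\nu}{\cdot}$ on $A$. For $e\in A'$ and $x\in P\cap H$, take $y$ as in the hypothesis. Since $\ip{\nu}{y}\le0$ and $e+x-y\in A$, maximality forces
\begin{equation}\label{eq:face}
y\in H\qquad\text{and}\qquad e+x-y\in A' .
\end{equation}

Let $a$ be a point of least norm in $A'$. For $s,s'\in\cS\cap H$ and $0<\varepsilon\le1$, apply \eqref{eq:face} to $e=a$ and $x=s+\varepsilon(s'-s)$. This gives
\[
\|a\|\le\|a+x-y\|\le\|a+x-s\|=\|a+\varepsilon(s'-s)\|,
\]
and letting $\varepsilon\to0$ yields $\ip{a}{s'-s}\ge0$. Either of $s,s'$ may be $0$. So $a$ is orthogonal to $\cS\cap H$, and hence to $P\cap H=\ch(\cS\cap H)$.

For all large integers $m$ we have $t/m\in P\cap H$; in particular $a\perp t$. If $0\le\lambda<1$ and $s\in\cS\cap H$ is non-zero, then by \eqref{eq:vor},
\[
2\ip{a+\lambda t}{s}=2\lambda\ip{z}{s}\le\lambda\|s\|^2<\|s\|^2 .
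\]
Thus $0$ is the unique point of $\cS\cap H$ closest to $a+\lambda t$. Starting from $a$, apply \eqref{eq:face} $m-1$ times with $x=t/m$. Each time $y=0$, so $a+(1-1/m)t\in A$. This point has norm at least $(1-1/m)\|t\|$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Take any finite play and any $\cS\in\bS$, and let the oracle name $\cS$ in all later rounds. After one such round the delay has no effect. Let $A$ be the set of errors that the opponent can produce from then on. If $A$ is bounded, its closure satisfies the hypothesis of Lemma~\ref{lem:lower}, because $\cS$ is compact and a limit of closest points is a closest point. So in all cases $\sup_{e\in A}\|e\|\ge\kappa(\cS)$.

Every finite play can therefore be continued until the norm of the error exceeds any given number below $\kappa$. If $\kappa=\infty$, doing so for $1,2,3,\ldots$ in turn gives an unbounded play.
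\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Cases in Which the Original Assumption Suffices}\label{sec:cases}

Case (a) below is the one in which the reduction of \cite{BB} to the vertex theorem applies. Cases (b) and (c) include all the examples of \cite[Section~6]{BB}.

\begin{proposition}
Assumption~\ref{asm} implies (iii$^*$) in each of the following cases:
\begin{enumerate}
\item[(a)] for every $\cS\in\bS$, the points of $\cS$ on the boundary of $\ch\cS$ are vertices;
\item[(b)] the sets $\cS\cap\partial\ch\cS$, $\cS\in\bS$, all lie in one finite set;
\item[(c)] every $\cS\in\bS$ is convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z\in V_\cS(c)$. In case (c), $c$ is the projection of $z$ onto $\ch\cS$, so $\kappa=0$. In the other cases, (iii) bounds $\|z-c\|$ when $c$ is an interior point.

Let $c$ be a boundary point. Then $T_\cS(c)$ is generated by vectors $u_i=(s_i-c)/\|s_i-c\|$, with $s_i\in\cS$, which belong to a finite set independent of $\cS$ and $c$. In case (b), take for $s_i$ all vertices other than $c$. In case (a), take the vertices adjacent to $c$; by (ii), each edge is orthogonal to $d-1$ independent elements of $\cN$, so finitely many directions occur. By \eqref{eq:vor}, $\ip{z-c}{u_i}\le\Delta/2$.

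By Carath\'eodory's theorem for cones \cite{Ziegler}, each $u\in T_\cS(c)$ is a non-negative combination $\sum\lambda_iu_i$ of linearly independent generators. Only finitely many independent systems occur, so $\sum\lambda_i\le M\|u\|$ for a constant $M$. Hence $\ip{z-c}{u}\le M\Delta/2$ whenever $\|u\|\le1$.
\end{proof}

\subsection{Counterexamples to the Printed Statement}\label{sec:counter}

Put $t_n:=\sqrt{n/2}$ and $h_n:=t_{n+1}-t_n$. The numbers $h_n$ decrease and lie in $(0,1)$. In both examples $\bS=\{\cS_n:n\ge0\}$, and the hulls are axis-parallel boxes of bounded size. Every feasible point lies on the boundary of its hull, so its Voronoi cell contains an outward normal ray and is unbounded. Thus Assumption~\ref{asm} holds, with (iii) vacuous. The sets $\cS_n$ also have a common point.

\paragraph{Example 1: Rectangles in $\R^2$.}
Let
\[
\cS_n:=\{(0,0),\ (\pm1,0),\ (\pm1,h_n)\},\qquad x_n:=(0,h_n).
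\]
Suppose that $e_n=(0,t_n)$, as is the case for $n=0$. Then $e_n+x_n=(0,t_{n+1})$. Its squared distance to the origin is $(n+1)/2$, and its squared distance to every other point of $\cS_n$ is at least $1+n/2$. So $y_n=0$ and $e_{n+1}=(0,t_{n+1})$. Hence $\|e_n\|=\sqrt{n/2}$ for all $n$.

\paragraph{Example 2: A fixed box in $\R^3$.}
The failure also occurs when the hull and the input are constant. Let
\[
\cS_n:=\{(\pm1,0),\ (\pm1,-1),\ (0,-h_n)\}\times\{0,1\},\qquad x_n:=0 .
\]
If $e_n=(0,t_n,0)$, its squared distance to $(0,-h_n,0)$ is $(n+1)/2$, and its squared distance to every other point of $\cS_n$ is at least $1+n/2$. So $e_{n+1}=(0,t_{n+1},0)$, and again $\|e_n\|=\sqrt{n/2}$.

\medskip
With $\cS_{-1}:=\cS_0$, both plays satisfy $x_n\in\ch\cS_n\subseteq\ch\cS_{n-1}$. They are therefore counterexamples in the delayed problem as well.

\section{Conclusion}

The potential \eqref{eq:phi} never increases along the greedy dynamics, and this accounts for the bounded invariant sets in both problems. For polytopes with finitely many normals, the worst error in the undelayed problem lies between $\kappa$ and $(2/\delta)^d\kappa$. Up to a factor that depends only on the normals, it is thus the distance that a Voronoi cell can reach in a direction leading into the hull.

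\begin{thebibliography}{9}

\bibitem{AKMPST}
R.~L. Adler, B.~Kitchens, M.~Martens, C.~Pugh, M.~Shub, and C.~Tresser.
Convex dynamics and applications.
\emph{Ergodic Theory and Dynamical Systems}, 25:321--352, 2005. arXiv:math/0402115.

\bibitem{AH}
E.~Amaldi and R.~Hauser.
Boundedness theorems for the relaxation method.
\emph{Mathematics of Operations Research}, 30:939--955, 2005.

\bibitem{BB}
A.~Bernstein and N.~J. Bouman.
Average point pursuit using the greedy algorithm: Theory and applications.
arXiv:1811.07734, 2018.

\bibitem{BL}
H.~D. Block and S.~A. Levin.
On the boundedness of an iterative procedure for solving a system of linear inequalities.
\emph{Proceedings of the American Mathematical Society}, 26:229--235, 1970.

\bibitem{CDE}
W.~Czerwi\'nski, D.~Dadush, E.~Ergen, A.~Ghosh, S.~Lasota, and \L.~Orlikowski.
Greedy vector balancing.
arXiv:2606.17991, 2026.

\bibitem{Harks}
T.~Harks.
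Polyhedral invariance and quantitative bounds for robust greedy dynamics.
arXiv:2609.18342, 2026.

\bibitem{NT}
T.~Nowicki and C.~Tresser.
Convex dynamics: properties of invariant sets.
\emph{Nonlinearity}, 17:1645--1676, 2004.

\bibitem{Tresser}
C.~Tresser.
Bounding the errors for convex dynamics on one or more polytopes.
\emph{Chaos}, 17:033110, 2007.

\bibitem{Ziegler}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Springer, 1995.

\end{thebibliography}

\end{document}
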